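\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Version Age in Clustered Gossip Networks: A Classification for Graph Families Closed Under Topological Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a gossip network in which one source reaches $n$ users through cluster heads, and every transmitter has a fixed budget on its Poisson update rate. With equal clusters and evenly split rates, version ages of $O(\sqrt n)$, $O(n^{1/3})$, and $O(\log n)$ are known for disconnected, ring, and fully connected clusters. We minimize the version age, averaged over the users, jointly over the cluster sizes, the link rates, and the cluster topologies, which are drawn from a prescribed family of graphs. For every infinite family closed under topological minors, the minimum is $\Theta(\log n)$ if the family contains all complete binary trees. Otherwise it is $\Theta(n^{1/(d+1)})$, where $d$ is a positive integer determined by the forests in the family. This classification remains true when recipients are chosen adaptively, and it extends to any fixed number of tiers. For clusters of pathwidth at most $p\le\log_2 n$, the minimum is $\Theta((p+1)n^{1/(2p+2)})$, uniformly in $p$. Finally, for ring clusters with fixed rates and one-way links, we find the minimum up to an additive constant. It improves on the known ring design by the asymptotic factor $(2/\pi)^{1/3}$.
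\end{abstract}

\section{Introduction}

The age of information \cite{Kaul} measures how long ago the update held by a receiver was generated. When the source changes only at discrete instants, it is more informative to count the changes that the receiver has missed. This count is the \emph{version age} \cite{Yates,Abol}. Reference \cite{Yates} gives a recursion for its mean in networks whose nodes relay updates to one another, i.e., gossip, at Poisson times.

Buyukates, Bastopcu, and Ulukus \cite{BBU} divide the $n$ users into equal clusters, each fed by a cluster head. They obtain version ages of $O(\sqrt n)$, $O(n^{1/3})$, and $O(\log n)$ for disconnected, ring, and fully connected clusters. Their subsequent work \cite{BBU2} lowers the first two to $O(n^{1/3})$ and $O(n^{1/4})$ by joining the heads in a ring, and reaches $O(n^{1/(2h)})$ with $h$ tiers of rings. References \cite{SUgrid,SU} obtain $O(n^{1/4})$ with planar grid clusters and predict $O(n^{1/(\nu+2)})$ with $\nu$-dimensional grids. Reference \cite{MM} expresses the age through first passage percolation and finds its order on bounded-degree graphs with evenly split rates, which supplies the grid estimate behind this prediction. It also shows that balls in vertex-transitive graphs of polynomial growth have age exponents that are reciprocals of integers.

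These results evaluate particular designs. They leave open whether unequal clusters or uneven rates can do better, and which scalings are optimal under other restrictions on the topology. In this work, we fix only a family $\G$ of permitted cluster topologies and a rate budget for each transmitter, and we optimize everything else. Schemes that pool the budgets of different nodes, such as those in \cite{Mitra}, fall outside this model.

Our main result, Theorem~\ref{thm:main}, gives the optimal order of the user-averaged version age for every infinite family closed under topological minors. This includes every infinite minor-closed family, with or without an added degree bound. Either the age is logarithmic, or the family has a finite integer \emph{dimension} $d$ and the age is $\Theta(n^{1/(d+1)})$. With a fixed number of tiers, the dimensions of the tiers add; see Table~\ref{tab}. In particular, the scalings of \cite{BBU,BBU2} are optimal over all cluster sizes and rates, and even over adaptive choices of recipients. For pathwidth $p\le\log_2 n$, we also find the dependence on $p$. For rings, we show that the exponent of \cite{BBU} is optimal but its constant is not, and we find the optimal constant for fixed rates and one-way links.

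\begin{table}[t]
\caption{Order of the optimal version age ($p$ fixed).}
\label{tab}
\centering\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{l|c|c|c}
cluster family & dim. & separate heads & ring of heads\\\hline
disconnected & $1$ & $n^{1/2}$ & $n^{1/3}$\\
ring & $2$ & $n^{1/3}$ & $n^{1/4}$\\
pathwidth $\le p$, degree $\le3$ & $p+1$ & $n^{1/(p+2)}$ & $n^{1/(p+3)}$\\
pathwidth $\le p$ & $2p+1$ & $n^{1/(2p+2)}$ & $n^{1/(2p+3)}$\\
forests; planar; all graphs & $\infty$ & $\log n$ & $\log n$
\end{tabular}
\end{table}

Our proofs compare gossip with telephone broadcasting \cite{SCH}, whose relation to trees of small height and degree is studied in \cite{Ravi}. Polynomial lower bounds on the telephone broadcast time under bounded pathwidth appear in \cite{Aminian,Egami}, and our pathwidth count uses the path removal idea that also appears in \cite{Egami}. Lemma~\ref{lem:growth} is in the spirit of the integrality of thicket density, due to Bhaskar and, independently, Freitag and Mubayi; see \cite{Bhaskar}. Lemma~\ref{lem:converse} is a form of the standard comparison with a branching process, and one step of Lemma~\ref{lem:ring} is a directed version of the resistance bound in \cite{LPP}. We prove these steps in the forms that we need.

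\section{System Model and the Age Metric}

The network has a fixed number $h$ of tiers below the source, which forms tier $0$. For $1\le \ell\le h$, the nodes of tier $\ell$ are partitioned into clusters of arbitrary sizes. Each cluster has a head in tier $\ell-1$, and no node heads two clusters. The $n\ge2$ nodes of tier $h$ are the \emph{users}.

Each cluster in tier $\ell$ has an undirected connection graph chosen from a family $\G_\ell$. Throughout, families are infinite and closed under subgraphs, so they contain all edgeless graphs. The \emph{permitted links} go from a head to the members of its cluster, and in both directions along the edges of the connection graphs. Node $i$ sends its stored version over link $(i,j)$ at the times of an independent Poisson process of rate $\lambda_{ij}\ge0$, and $j$ keeps the newer version. A node of tier $\ell$ obeys the budget $\sum_j\lambda_{ij}\le\beta_\ell$. The budgets are positive constants, with minimum $\beta_{\min}$ and maximum $\beta_{\max}$.

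The \emph{basic model} has $h=2$, edgeless graphs as $\G_1$, a family $\G_2=\G$, and budgets $(\beta_0,\beta_1,\beta_2)=(\lambda_s,\lambda_c,\lambda)$. This is the model of \cite{BBU} without the symmetry requirements.

New versions appear at the source as an independent Poisson process of rate $\lambda_e$. All nodes are up to date at time $0$, and $\Delta_i(t)$ is the number of versions by which node $i$ lags at time $t$. We write
\begin{align}
\Delta_i=\lim_{t\to\infty}\E[\Delta_i(t)],\qquad \Delta=\frac1n\sum_{\text{users }i}\Delta_i .
\end{align}
The optimal age $\Delta^*(n)$ is the infimum of $\Delta$ over the numbers and sizes of the clusters, the connection graphs, and the rates.

Several of our lower bounds also cover \emph{adaptive policies}. Here each node has an independent Poisson clock whose rate is its budget. At each tick, it sends over one permitted link or stays silent, according to any randomized rule based on the history of the whole network. For such a policy, $\Delta$ denotes the lower limit in $t$ of $\frac1n\sum_i\E[\Delta_i(t)]$. Fixed rates are a special case, by Poisson thinning.

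For fixed rates we use the following known representation.

\begin{lemma}[\cite{MM}]\label{lem:fpp}
Give each link $(i,j)$ an independent exponential length of rate $\lambda_{ij}$, infinite if $\lambda_{ij}=0$. Let $X_i$ be the length of a shortest directed path from the source to $i$. Then $\Delta_i=\lambda_e\E[X_i]$.
\end{lemma}

Indeed, by \cite[Thm.~2]{MM}, the time since the update held by $i$ at time $t$ left the source is distributed as $\min\{X_i,t\}$, and the version process is independent of it. In particular, if the links of positive rate form a tree, then $\Delta_i/\lambda_e$ is the sum of the reciprocal rates on the path to $i$. We call this sum the \emph{delay} of $i$.

\section{Optimal Version Age with Community Structure}

In this section, we first reduce the optimization to a question about the sizes of trees. We then answer that question for the families of interest.

A \emph{schedule} on a rooted tree gives each vertex $v$ an integer round $\tau(v)$. The root has round $0$, and the children of $v$ have distinct rounds larger than $\tau(v)$. An \emph{$r$-round tree} is a rooted tree that has a schedule with all rounds at most $r$. Such a tree has height at most $r$, at most $r$ children per vertex, and at most $2^r$ vertices.

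A \emph{$\G$-tree} is a rooted tree that becomes a member of $\G$ when its root is deleted. The root represents the cluster head. Let $g_\G(r)$ be the largest number of non-root vertices in an $r$-round $\G$-tree. Then $r\le g_\G(r)<2^r$, and we define
\begin{align}
\rho(x)=\min\Big\{r\ge1:\ \prod_{\ell=1}^h g_{\G_\ell}(r)\ge x\Big\}.
\end{align}

\begin{lemma}\label{lem:converse}
Fix the clusters and their connection graphs. Let $r$ be the least integer such that some $r$-round tree of permitted links, directed away from the source, contains at least $n/2$ users. Then every adaptive policy has
\begin{align}
\Delta\ge \frac{\lambda_e r}{8e\beta_{\max}}.
\end{align}
\end{lemma}

\begin{Proof}
Add silent ticks so that all clocks have rate $\beta=\beta_{\max}$. Put $\delta=r/(2e\beta)$, fix $t\ge\delta$, and condition on the entire version process, which is independent of the clocks.

Declare the source \emph{reached} at time $t-\delta$, with round $0$. Any other node is reached when it first hears from a reached node. Give the $j$th tick of $v$ after $v$ is reached the round $\tau(v)+j$, and give each node the round of the tick that reaches it. This defines a schedule on the tree of reached nodes.

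A tick of round $r$ is identified by a sequence $(j_1,j_2,\ldots)$ of positive integers with sum $r$: take tick $j_1$ of the source, then tick $j_2$ of the node that it reaches, and so on. There are $2^{r-1}$ such sequences. Following one of them requires $r$ successive waits for a tick, each exponential with rate $\beta$ given the past. Hence a tick of round $r$ occurs by time $t$ with probability at most
\begin{align}
2^{r-1}\frac{(\beta\delta)^r}{r!}\le\frac12\Big(\frac{2e\beta\delta}{r}\Big)^r=\frac12 .
\end{align}
Every tick of round $j>1$ is preceded by a tick of round $j-1$. Thus, with probability at least $1/2$, all nodes reached by time $t$ have rounds below $r$, and then more than $n/2$ users are unreached. An unreached user misses every version generated in $(t-\delta,t]$. Averaging over the version process gives $\frac1n\sum_i\E[\Delta_i(t)]\ge\lambda_e\delta/4$.
\end{Proof}

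Next, we turn a schedule into fixed Poisson rates.

\begin{lemma}\label{lem:rates}
Consider a $b$-round tree with $n\ge2$ users among its vertices, in which every leaf is a user. Put
\begin{align}\label{eq:K}
y=e+\frac{b}{\ln n},\qquad K=\frac{\ln n}{\ln y}.
\end{align}
There are rates on its edges, with total outgoing rate at most $1$ at each vertex, for which every delay is at most $4b(2+\ln(1+K))$.
\end{lemma}

\begin{Proof}
Let $n_v\ge1$ count the users in the subtree rooted at $v$. For a child $u$ of $v$, put $x_u=n_v/n_u$ and $j_u=\tau(u)-\tau(v)$, and use the rate
\begin{align}\label{eq:rates}
\lambda_{vu}=\frac1{2x_u}+\frac{1}{2(j_u+b/K)\ln(1+K)} .
\end{align}
The first terms sum to at most $1/2$ over the children of $v$. So do the second terms, because the $j_u$ are distinct and $\sum_{j=1}^b(j+b/K)^{-1}\le\ln(1+K)$.

Along any path from the root, $\sum j_u\le b$ and $\prod x_u\le n$. At most $K$ of its edges therefore have $x_u>y$. By the second term of (\ref{eq:rates}), these edges contribute at most $4b\ln(1+K)$ to the delay.

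Each remaining edge contributes at most $2x_u$. Convexity of the exponential function gives $x\le1+y\ln x/\ln y$ on $[1,y]$, so these edges contribute at most $2b+2yK$ in total. Finally, $K\le\ln n$ and $n\le2^b$ give $yK\le e\ln n+b\le3b$.
\end{Proof}

\begin{theorem}\label{thm:general}
Let $\G_1,\ldots,\G_h$ be infinite families closed under subgraphs. With $b=h\rho(n)$ and $K$ as in (\ref{eq:K}),
\begin{align}\label{eq:general}
\frac{\lambda_e\,\rho(n/2)}{8e\beta_{\max}}\le\Delta^*(n)\le\frac{4\lambda_e h\rho(n)}{\beta_{\min}}\big(2+\ln(1+K)\big).
\end{align}
The lower bound also holds for adaptive policies, and the upper bound can be met at every user simultaneously.
\end{theorem}

\begin{Proof}
Take an $r$-round tree of permitted links directed away from the source. The parent of a cluster member is its head or one of its neighbors in the cluster. Hence a head in the tree, together with the members of its tier-$\ell$ cluster that lie in the tree, forms an $r$-round $\G_\ell$-tree. The whole tree thus contains at most $\prod_\ell g_{\G_\ell}(r)$ users, and Lemma~\ref{lem:converse} gives the lower bound.

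For the upper bound, put $r=\rho(n)$. For $\ell=1,\ldots,h$, make each node of tier $\ell-1$ the root of a largest $r$-round $\G_\ell$-tree, and schedule the new vertices in rounds $(\ell-1)r+1,\ldots,\ell r$. This is a $b$-round tree with at least $n$ users. Delete user leaves until $n$ users remain, and then delete other leaves until every leaf is a user. The connection graphs stay in their families. Now apply Lemma~\ref{lem:rates}, multiply the rates by $\beta_{\min}$, and use Lemma~\ref{lem:fpp}.
\end{Proof}

The last factor in (\ref{eq:general}) is always $O(\log\log n)$, and it is bounded if $\rho(n)\ge n^\epsilon$ for a fixed $\epsilon>0$. In the basic model, $g_{\G_1}(r)=r$ gives $\rho(n)\le2\rho(n/2)$, so the two bounds agree up to this factor and a constant.

For example, let $\G$ consist of the finite subgraphs of the grid $\mathbb Z^\nu$. The head has at most $r$ children, each reaching only a ball of radius $r-1$, so $g_\G(r)\le r(2r)^\nu$. Feeding the corners of $q$ cubes of side $q$ and sweeping one coordinate at a time gives $g_\G((\nu+1)q)\ge q^{\nu+1}$. Thus $\Delta^*(n)=\Theta(n^{1/(\nu+2)})$ in the basic model, and the scaling predicted in \cite{SUgrid,SU} is the best possible.

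\subsection{Version Age in Clustered Networks with Excluded Topological Minors}

A family is \emph{closed under topological minors} if it is closed under subgraphs and under replacing a vertex of degree two by an edge between its neighbors. We show that $g_\G$ then grows either exponentially or as an integer power.

A \emph{trunk} of a rooted tree is a subtree $H$ containing the root. Deleting the edges of $H$ splits the tree into \emph{bushes}, one rooted at each vertex of $H$. Note that all descendants of a non-root vertex of a bush lie in that bush.

For an integer $q\ge2$, call every rooted tree \emph{$(q,0)$-branching}. Call a rooted tree \emph{$(q,d+1)$-branching} if it has a trunk with at least $q$ bushes that are $(q,d)$-branching. By induction, this property is preserved when $q$ or $d$ is decreased. The \emph{dimension} $\dim\G$ is the supremum of the integers $d$ such that a $(q,d)$-branching $\G$-tree exists for every $q$. A tree is $(q,1)$-branching exactly when it has at least $q$ vertices, so $\dim\G\ge1$.

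\begin{lemma}\label{lem:growth}
Let $r\ge1$, and let $T$ be a rooted tree with height at most $r$ and at most $r$ children per vertex. If $T$ is not $(q,d+1)$-branching, then $|T|\le q(4qr)^d$.
\end{lemma}

\begin{Proof}
We use induction on $d$. For $d=0$, we have $|T|<q$. For $d\ge1$, put $\theta=q(4qr)^{d-1}$; we may assume $|T|>\theta$. The vertices whose subtrees have more than $\theta$ vertices form a trunk $H$. Every bush of $H$ has at most $1+r\theta$ vertices.

Call a bush \emph{large} if it has more than $\theta$ vertices. By the induction hypothesis, a large bush is $(q,d)$-branching, so there are fewer than $q$ large bushes. The bush at a leaf of $H$ is the entire subtree of that vertex, and is therefore large. Hence $H$ has fewer than $q$ leaves, and $|H|\le q(r+1)$. Counting the large bushes separately gives
\begin{align}
|T|\le q(r+1)\theta+q(1+r\theta)\le4qr\theta,
\end{align}
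which completes the induction.
\end{Proof}

\begin{lemma}\label{lem:dichotomy}
Let $\G$ be an infinite family closed under topological minors. If $d=\dim\G$ is finite, then $g_\G(r)=\Theta(r^d)$. Moreover, $\dim\G=\infty$ if and only if $\G$ contains all complete binary trees.
\end{lemma}

\begin{Proof}
Suppose $d$ is finite. For some $q$, no $\G$-tree is $(q,d+1)$-branching, so Lemma~\ref{lem:growth} gives $g_\G(r)=O(r^d)$.

For the matching bound, consider two operations on a rooted tree. The first deletes a non-root leaf. The second \emph{bypasses} a non-root vertex with exactly one child, by deleting it and attaching the child to its parent. After the root is removed, each operation amounts to deleting a vertex or replacing a vertex of degree two by an edge. Both therefore preserve $\G$-trees.

We claim that these operations reduce any $(q,j)$-branching tree to a $2qj$-round tree with at least $q^j$ vertices. For $j=0$, keep only the root. For $j\ge1$, take a trunk as in the definition, and mark $q$ of its vertices whose bushes are $(q,j-1)$-branching. Reduce these bushes by induction, and reduce the other bushes to their roots. An operation in a bush is also an operation in the whole tree.

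Now repeatedly delete or bypass unmarked non-root trunk vertices that have at most one child. The resulting trunk has at most $q$ leaves, and hence at most $q-1$ vertices with two or more children in the trunk. Adding the root and the marked vertices, it has at most $2q$ vertices. Schedule these one per round, with parents before children. After round $2q$, run the schedules of the $q$ reduced bushes in parallel. This proves the claim. Thus $g_\G(2qd)\ge q^d-1$ for every $q\ge2$, and $g_\G(r)=\Omega(r^d)$ by monotonicity.

For the last statement, we show that a $(2,2j)$-branching tree contains a subdivision of the complete binary tree of height $j$, directed away from the root. This is trivial for $j=0$. A $(2,2j+2)$-branching tree has two $(2,2j+1)$-branching bushes $B$ and $B'$. Each has two $(2,2j)$-branching bushes of its own. We can therefore choose one rooted at a non-root vertex $x$ of $B$, and one rooted at a non-root vertex $x'$ of $B'$. The descendants of $x$ lie in $B$ and those of $x'$ lie in $B'$, so neither vertex is an ancestor of the other. Joining the two subdivisions of height $j$ at the lowest common ancestor of $x$ and $x'$ completes the induction.

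These two subdivisions avoid the root. Hence, if $\dim\G=\infty$, then $\G$ contains a subdivision of every complete binary tree, and so it contains the trees themselves. Conversely, the complete binary tree of height $j$, attached to a head, is a $(2j+1)$-round tree. If $\G$ contains all these trees, then $g_\G$ grows exponentially and $\dim\G$ cannot be finite.
\end{Proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $h$, $\lambda_e$, the budgets, and infinite families $\G_1,\ldots,\G_h$ closed under topological minors.
\begin{enumerate}
\item If some $\G_\ell$ contains all complete binary trees, then $\Delta^*(n)=\Theta(\log n)$.
\item Otherwise, $D=\sum_{\ell=1}^h\dim\G_\ell$ is a finite integer and $\Delta^*(n)=\Theta(n^{1/D})$. In the basic model, $D=1+\dim\G$.
\end{enumerate}
The lower bounds also hold for adaptive policies. The upper bounds are achieved at every user with fixed rates.
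\end{theorem}

\begin{Proof}
In the second case, Lemma~\ref{lem:dichotomy} gives $\prod_\ell g_{\G_\ell}(r)=\Theta(r^D)$. Both $\rho(n)$ and $\rho(n/2)$ are then $\Theta(n^{1/D})$, and $K$ is bounded. The result follows from Theorem~\ref{thm:general}.

In the first case, $g_{\G_\ell}(r)<2^r$ for every tier gives $\rho(n/2)\ge\frac1h\log_2(n/2)$, and Theorem~\ref{thm:general} gives the lower bound. For the upper bound, place one node in each tier above $\ell$. Let tier $\ell$ be an $n$-node binary tree of height at most $\log_2n$, fed at its top. Below each of its nodes, use a chain of one-node clusters. Each node has at most three outgoing links. With evenly split budgets, every delay is at most $3(h+\log_2n)/\beta_{\min}$.
\end{Proof}

Disconnected clusters have $g_\G(r)=r$, and thus dimension $1$. The \emph{ring family} consists of all subgraphs of cycles. For it, $g_\G(r)\le2r^2$, and feeding $q$ paths of $q$ nodes gives $g_\G(2q)\ge q^2$. Its dimension is therefore $2$. Forests, planar graphs, and the family of all graphs have infinite dimension.

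Theorem~\ref{thm:main} thus contains the three scalings of \cite{BBU}, the scalings of \cite{BBU2} for a ring of heads, and the scaling $n^{1/(2h)}$ for $h$ tiers of rings, each with a matching lower bound. In the hierarchy of \cite{BBU2}, the nodes of all tiers count as users. This only replaces $\rho(n/2)$ by $\rho(n/(2h))$ in the lower bound, since an $r$-round tree contains at most $h\prod_\ell g_{\G_\ell}(r)$ nodes below the source.

We also note that no family covered by Theorem~\ref{thm:main} has an optimal age of order $n^{2/5}$ or $\log^2n$.

\subsection{Version Age in Clustered Networks of Bounded Pathwidth}

We return to the basic model and let the family grow with $n$. A graph has \emph{pathwidth} at most $p$ if there is a sequence of vertex sets, called bags, each of size at most $p+1$, such that every edge lies in a bag and every vertex occupies a nonempty interval of bags. Pathwidth $0$ gives disconnected clusters. Pathwidth $1$ gives disjoint unions of caterpillars, i.e., paths with leaves attached.

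\begin{lemma}\label{lem:pw}
An $r$-round tree of pathwidth at most $p$ has at most $2^p\binom{r+2p}{2p}$ vertices.
\end{lemma}

\begin{Proof}
Let $f_p(r)$ be the largest size of such a tree, so that $f_0(r)=1$. For $p\ge1$, take a path from a vertex of the first nonempty bag to a vertex of the last. It meets every nonempty bag, so its removal leaves pathwidth at most $p-1$. Let $H$ be the union of the paths from the root to its two ends. Then $H$ contains this path and has at most two vertices in each round.

At most $2j$ vertices of $H$ have rounds below $j$. Hence, when $H$ is removed, at most $2j$ of the remaining components have their top vertex in round $j$. Each of these is an $(r-j)$-round tree. Since $f_{p-1}$ is nondecreasing and at least $1$,
\begin{align}
f_p(r)&\le2(r+1)+\sum_{j=1}^r2jf_{p-1}(r-j)\nonumber\\
&\le2\sum_{j=0}^r(j+1)f_{p-1}(r-j).
\end{align}
The result follows by induction from the identity
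\begin{align}\label{eq:vand}
\sum_{j=0}^r(j+1)\binom{r-j+a}{a}=\binom{r+a+2}{a+2},
\end{align}
which compares coefficients in $(1-z)^{-2}(1-z)^{-a-1}$.
\end{Proof}

\begin{theorem}\label{thm:pw}
In the basic model, let $\G$ be the graphs of pathwidth at most $p$, where $0\le p\le\log_2n$. With $D=2p+2$,
\begin{align}
\frac{\lambda_e}{160e\beta_{\max}}Dn^{1/D}\le\Delta^*(n)\le\frac{4\lambda_e}{\beta_{\min}}Dn^{1/D}.
\end{align}
The lower bound also holds for adaptive policies.
\end{theorem}

\begin{Proof}
Take $r$ and a tree as in Lemma~\ref{lem:converse}. Fewer than $j$ heads have rounds below $j$, so fewer than $j$ users are children of heads in round $j\ge1$. By Lemma~\ref{lem:pw} and (\ref{eq:vand}),
\begin{align}
\frac n2\le2^p\binom{r+D}{D}\le\frac12\Big(\frac{\sqrt2\,e(r+D)}{D}\Big)^D .
\end{align}
Thus $r+D\ge Dn^{1/D}/4$. We also have $r\ge2$ and $2^r\ge n/2$, so $D\le2r+4\le4r$. Hence $r\ge Dn^{1/D}/20$, and Lemma~\ref{lem:converse} gives the lower bound.

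For the upper bound, put $q=\lceil n^{1/D}\rceil$. Let $A_0$ be a single vertex. Let $A_p$ be a path of $q$ vertices, rooted at one end, with $q$ copies of $A_{p-1}$ joined by their roots to each path vertex. Then $|A_p|\ge q^{2p}$. To see that $A_p$ has pathwidth at most $p$, concatenate the bags of the copies at each path vertex $v$, add $v$ to these bags, and insert the bag $\{v,v'\}$ between consecutive path vertices.

Use $q$ heads, each feeding the roots of $q$ copies of $A_p$, and split the budgets of the source and the heads evenly. Each path vertex gives half its budget to its successor and splits the other half among its $q$ copies. There are at least $q^D\ge n$ users, and we delete leaves until $n$ remain. Every delay is at most
\begin{align}\label{eq:pwdelay}
(4p+2)q/\beta_{\min},
\end{align}
and $q\le2n^{1/D}$ completes the proof.
\end{Proof}

Theorem~\ref{thm:pw} passes from $\sqrt n$ at $p=0$ to $\log n$ at $p=\lfloor\log_2n\rfloor$. It shows that logarithmic age requires pathwidth $\Omega(\log n)$. It also shows that caterpillar clusters achieve $\Theta(n^{1/4})$ with fewer edges than rings and with no gossip among the heads.

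For fixed $p$, comparison with Theorem~\ref{thm:main} gives dimension $2p+1$. If the degrees are also bounded by $3$, then removing $H$ in Lemma~\ref{lem:pw} leaves only $O(r)$ components, so $g_\G(r)=O(r^{p+1})$. Using one copy of $A_{p-1}$ per path vertex gives $g_\G((p+1)q)\ge q^{p+1}$. The dimension is then $p+1$, which completes Table~\ref{tab}.

\subsection{Version Age in Clustered Ring Networks}

We now study the constant in front of $n^{1/3}$ in the basic model with the ring family and fixed rates. A ring has \emph{one-way links} if $\lambda_{ij}\lambda_{ji}=0$ for all adjacent users $i$ and $j$. Different links may point in different directions. The uni-directional ring of \cite{BBU} is the special case in which they all point the same way.

Let $Y_i$ be the length of a shortest path to user $i$ from its head, with the lengths of Lemma~\ref{lem:fpp}. Let $\bar Y_c$ be the average of $\E[Y_i]$ over cluster $c$. If this cluster has $k_c$ users and the source updates its head at rate $\sigma_c$, then
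\begin{align}\label{eq:add}
\frac{\Delta}{\lambda_e}=\sum_c\frac{k_c}{n}\Big(\frac1{\sigma_c}+\bar Y_c\Big),
\end{align}
because every path to a user passes through its head.

\begin{lemma}\label{lem:ring}
Every ring cluster of $k$ users satisfies
\begin{align}\label{eq:ringlem}
\bar Y\ge\gamma\sqrt{\frac{k}{\lambda\lambda_c}}-\frac3\lambda ,
\end{align}
with $\gamma=\sqrt{\pi/4}$ for arbitrary rates, $\gamma=1$ for one-way links, and $\gamma=\sqrt{\pi/2}$ for a uni-directional ring.
\end{lemma}

\begin{Proof}
Rescale time so that $\lambda=1$, and write $\alpha$ for the resulting budget of the head. If $k\le2$, then $\bar Y\ge1/\alpha\ge\gamma\sqrt{k/\alpha}-\gamma^2k/4$ suffices. For $k\ge3$, complete the connection graph to a cycle with idle edges.

Raising a rate cannot increase $\bar Y$, so we may raise rates without regard to the budgets. In the first case, give every edge rate $1$ in both directions. In the other cases, orient the idle edges, consistently if the ring is uni-directional, and raise the rate of every oriented edge to $1$. Let $\mu_i$ be the rate from the head to $i$, so that $\sum_i\mu_i\le\alpha$. Since (\ref{eq:ringlem}) is continuous in $\alpha$, we may also assume that all $\mu_i>0$.

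\emph{Arbitrary and uni-directional rings.} Put $\kappa=2$ and $\kappa=1$, respectively. Let $L_{ji}$ be the random distance from $j$ to $i$ within the ring. Given the lengths of the ring links, the probability that $Y_i>t$ is $\exp(-\sum_j\mu_j(t-L_{ji})_+)$. The expected number of $i$ with $L_{ji}\le u$ is at most $1+\kappa u$. Integrating over $u\in[0,t]$ gives $\E\sum_i(t-L_{ji})_+\le\kappa(t+1)^2/2$. By Jensen's inequality,
\begin{align}
\bar Y\ge\int_0^\infty e^{-\alpha\kappa(t+1)^2/(2k)}\,dt\ge\sqrt{\frac{\pi k}{2\kappa\alpha}}-1 .
\end{align}

\emph{One-way links.} It remains to treat an orientation that is not uni-directional. Call a user a \emph{fork}, a \emph{relay}, or a \emph{sink} if it has two, one, or no outgoing ring links. Each fork $v_0$ starts two maximal, possibly empty, chains of relays $v_1,\ldots,v_J$. Every relay belongs to exactly one such chain. Along a chain, define
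\begin{align}\label{eq:u}
u_0=\frac1{\mu_{v_0}},\qquad \frac1{u_j}=\mu_{v_j}+\frac1{u_{j-1}+1}.
\end{align}

We first show that $\E[Y_{v_j}]\ge u_j$. Say that a nonnegative variable $Y$ has \emph{level} $u$ if $\E[e^{-zY}]\le(1+zu)^{-1}$ for all $z>0$, or equivalently,
\begin{align}\label{eq:level}
\int_0^\infty e^{-zt}\,\Prob(Y>t)\,dt\ge\frac1{z+1/u},\qquad z>0.
\end{align}
By the first form, adding an independent exponential of mean $1$ gives level $u+1$. By (\ref{eq:level}), taking the minimum with an independent exponential of rate $\mu$ gives level $(\mu+1/u)^{-1}$. Now $Y_{v_0}$ has level $u_0$, and $Y_{v_j}$ arises from $Y_{v_{j-1}}$ by these two steps. Hence $Y_{v_j}$ has level $u_j$, and letting $z\to0$ in (\ref{eq:level}) gives $\E[Y_{v_j}]\ge u_j$.

Next, put $R=\frac12\sqrt{k/\alpha}$ and $\Phi(u)=\frac12(3R-u)_+^2$. By the AM--GM inequality, both $u(3R-u)_+^2$ and $u^2(3R-u)_+$ are at most $4R^3$ for $u>0$. Thus $\Phi(u)\le2R^3/u$ and $-\Phi'(u)\le4R^3/u^2$. Also, $\Phi$ is convex and nonincreasing, with $\Phi'(u)\le u-3R$. These facts and (\ref{eq:u}) give
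\begin{align}
\Phi(u_0+1)&\le2R^3\mu_{v_0},\\
\Phi(u_j)-\Phi(u_{j-1}+1)&\le4R^3\mu_{v_j},\\
\Phi(u_j+1)-\Phi(u_j)&\le u_j+1-3R .
\end{align}
Add the first inequality to the other two for $j=1,\ldots,J$. The left sides sum to $\Phi(u_J+1)\ge0$, so
\begin{align}\label{eq:chain}
\sum_{j=1}^J\E[Y_{v_j}]\ge J(3R-1)-4R^3\Big(\frac{\mu_{v_0}}2+\sum_{j=1}^J\mu_{v_j}\Big).
\end{align}

For a fork or sink $v$, let $M_v$ be the sum of $\mu_i$ over the users $i$ from which $v$ can be reached, including $v$. Any path to $v$ starts with one of these head links, so
\begin{align}\label{eq:junction}
\E[Y_v]\ge\frac1{M_v}\ge3R-\frac94R^2M_v .
\end{align}
A user reaches at most three forks and sinks in total, so $\sum_vM_v\le3\alpha$. We sum (\ref{eq:chain}) over all chains, in which each fork is counted twice, and add (\ref{eq:junction}) for all forks and sinks. Using $4R^2\alpha=k$, we obtain
\begin{align}
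k\bar Y\ge k(3R-1)-4R^3\alpha-\frac{27}4R^2\alpha\ge k(2R-3),
\end{align}
which is (\ref{eq:ringlem}) with $\gamma=1$.
\end{Proof}

\begin{theorem}\label{thm:ring}
Consider the basic model with ring clusters and fixed rates, and put $W=\big(n/(4\lambda_s\lambda_c\lambda)\big)^{1/3}$. The infimum $\Delta^*_{\rm ow}(n)$ of $\Delta$ over all designs with one-way links satisfies
\begin{align}\label{eq:ringthm}
3W-\frac3\lambda\le\frac{\Delta^*_{\rm ow}(n)}{\lambda_e}\le3W+\frac1{\lambda_s}+\frac1{\lambda_c}+\frac2\lambda .
\end{align}
If two-way links are allowed, every design satisfies $\Delta/\lambda_e\ge3(\pi/4)^{1/3}W-3/\lambda$.
\end{theorem}

\begin{Proof}
Put $Z=\sum_c\sqrt{k_c/n}$. The Cauchy--Schwarz inequality gives $\sum_ck_c/(n\sigma_c)\ge Z^2/\lambda_s$ and $\sum_c(k_c/n)^{3/2}\ge1/Z$. By (\ref{eq:add}), Lemma~\ref{lem:ring}, and the AM--GM inequality,
\begin{align}\label{eq:gamma}
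\frac\Delta{\lambda_e}\ge\frac{Z^2}{\lambda_s}+\frac\gamma Z\sqrt{\frac n{\lambda\lambda_c}}-\frac3\lambda\ge3\gamma^{2/3}W-\frac3\lambda .
\end{align}
This proves both lower bounds.

For the upper bound, use $m=\lceil\lambda_sW\rceil$ clusters, each updated at rate $\lambda_s/m$. Divide each ring into $a=\lceil\lambda_cW\rceil$ arcs, each having a center and $J=\lceil2\lambda W\rceil$ users on either side. The head updates only the centers, each at rate $\lambda_c/a$. A center sends at rate $\lambda/2$ to either side. The other users send away from their center at rate $\lambda$, and the edges between arcs are idle.

There are more than $2maJ\ge n$ users. Delete users farthest from their centers until $n$ remain. A user at distance $j$ from its center has delay at most $m/\lambda_s+a/\lambda_c+(j+1)/\lambda$. The average of $j$ is at most $(J+1)/2$, which gives (\ref{eq:ringthm}).
\end{Proof}

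With evenly split rates, uni-directional and bi-directional rings have the same age \cite[Lemma~1]{BBU}. By (\ref{eq:gamma}), this age is at least $\lambda_e(3(\pi/2)^{1/3}W-3/\lambda)$ for every cluster size, and the leading term agrees with the optimized formula of \cite{BBU}. Theorem~\ref{thm:ring} therefore lowers the average age by the asymptotic factor $(2/\pi)^{1/3}\approx0.860$, with the same topology and budgets. The gain arises because an update from the head travels at full rate in both directions. It is a gain in the average only, as users at the ends of the arcs have age about $4\lambda_eW$.

We do not determine the optimal constant when two-way links are allowed. Theorem~\ref{thm:ring} places it between $(\pi/4)^{1/3}\approx0.923$ and $1$ times the one-way constant.

\section{Numerical Results}

In this section, we evaluate the bounds above in the basic model; no simulation is involved. We take $\lambda_e=\lambda_s=\lambda_c=\lambda=1$ and $n=4\times10^6$, so that $W=100$.

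First, we consider the designs of \cite{BBU}. Equal disconnected clusters have age $m+n/m$, which is at best $4000$. By (\ref{eq:gamma}), rings with evenly split rates have age above $345$ for every cluster size.

Second, we optimize the rates on the rings. By Theorem~\ref{thm:ring}, the best design with one-way links has age between $297$ and $304$. No fixed-rate ring design has age below $273$.

Third, we change the cluster family. For $p=1,2,3$, the construction in Theorem~\ref{thm:pw} uses $q=45,13,7$. By (\ref{eq:pwdelay}), the age of every user is then at most $270$, $130$, and $98$, respectively. Thus, at this network size, the stalest user of the caterpillar design is already fresher than the average user of any fixed-rate ring design.

\end{document}
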